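# Discrete choices in real-coded evolutionary algorithms: Short proofs of Hart's convergence theorems

Claude

*Autonomous unpublished manuscript*

**Abstract** Hart (2005) gave convergence theorems for two evolutionary algorithms that choose among finitely many mutation steps. We give short, self-contained proofs of both. The first theorem concerns a self-adaptive $(1,\lambda)$-ES on symmetric unimodal functions of one variable, with $\lambda$ large and with expansion and contraction factors whose product is below one. A single comparison of neighbouring offspring shows that the step lengths are almost surely summable, and convergence follows. The second theorem states that an evolutionary pattern search with rational steps and bounded iterates has a refining subsequence. We prove this for every run, without a probabilistic argument.

**Keywords** Convergence · Evolution strategies · Self-adaptation · Pattern search · Drift

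## 1 Introduction

An evolutionary algorithm (EA) on a continuous domain must adjust its step length as it searches. The position and the step length then influence each other, and neither need improve in a given iteration. Hart [7] proposed that this interaction is easier to analyze when mutation has finitely many outcomes, and he supported the proposal with two convergence theorems.

The first concerns a self-adaptive evolution strategy (ES) on symmetric unimodal functions of one variable [7, Theorems 1–3]. Hart builds a super-martingale using three lemmas and a case analysis, and applies the martingale convergence theorem. He then cites two theorems of Hart, DeLaurentis and Ferguson [8] to identify the limit. The second concerns an evolutionary pattern search algorithm (EPSA) with rational steps and bounded iterates [7, Theorem 4]. Its proof uses a sequence of nested meshes, an upper bound on the step length, and a probabilistic argument.

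In this paper we prove both theorems directly. For the ES, we keep track of how much the super-martingale decreases, which is at least a fixed multiple of the step length. The step lengths are therefore summable and the iterates converge. For the EPSA, we count only the accepted moves, whose lengths are bounded from the outset because the iterates are.

Section 2 treats the ES and Sect. 3 treats the EPSA. The two sections are independent, and neither uses a result from [7] or [8].

## 2 Self-adaptive $(1,\lambda)$-ES

Self-adaptive EAs have been studied with stochastic Lyapunov functions by Semenov and Terkel [10] and with irreducible Markov chains by Auger [5]. The closest work to ours is [7, 8]. The function $Z_t$ below is taken from [7], as is the idea of separating the best possible offspring from the others. The condition that defines $\lambda_1$ comes from [7, 8].

### 2.1 The algorithm and its parameters

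Let $S=\{-\eta,-1,-\gamma,\gamma,1,\eta\}$, and let $v_1,v_2,v_3>0$ sum to one. A random *factor* $e\in S$ has a uniformly random sign, and $|e|$ equals $\gamma,1,\eta$ with probabilities $v_1,v_2,v_3$.

> **Algorithm A.** Start from $x_0\in\mathbf R$ and $\sigma_0>0$. In iteration $t$, draw $\lambda$ factors independently of each other and of the past. Select a drawn factor $e$ that minimizes $f(x_t-e\sigma_t)$, and set
> $$x_{t+1}=x_t-e\sigma_t,\qquad \sigma_{t+1}=|e|\,\sigma_t .$$

Ties may be broken by any rule. We write $\mathcal F_t$ for the history before iteration $t$.

**Assumption 1.** *The function $f:\mathbf R\to\mathbf R$ is even and strictly increasing on $[0,\infty)$.*

**Assumption 2.** $0<\gamma<1<\eta<1/\gamma$.

Assumption 1 is equivalent to Hart's, and it says that selection prefers the offspring nearest to $0$. Hart also requires that $\gamma>1/2$, that $x_0$ be irrational, and that $\sigma_0,\gamma,\eta$ be rational. We do not need these conditions.

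Since $\gamma\eta<1$, we can fix $W$ with $\gamma/(1-\gamma)<W<1/(\eta-1)$. These are exactly the weights allowed in [7]. Define
$$Z_t=|x_t|+W\sigma_t,$$
and the positive constants
$$c=\min\{W(1-\gamma)-\gamma,\ \gamma,\ 1-W(\eta-1)\},\qquad L=\eta+W(\eta-1).$$
Put $\delta=(1-\tfrac12\min_i v_i)^\lambda$ and $\varepsilon=c(1-\delta)-L\delta$. As $\lambda$ grows, $\varepsilon$ increases to $c$. Let $\lambda_0$ be the least $\lambda$ with $\varepsilon>0$. This is no larger than the threshold given by Hart's proof, which has $5L$ in place of $L$.

Finally, let $m=p\log\eta+q\log\gamma$, where
$$p=1-\Big(1-\frac{v_3}2\Big)^\lambda+\Big(\frac{v_3}2\Big)^\lambda,\qquad q=\Big(\frac{1+v_1}2\Big)^\lambda-\Big(\frac{1-v_1}2\Big)^\lambda .$$
Both $1-p$ and $q$ have the form $u^\lambda-(1-u)^\lambda$ with $1/2<u<1$. This expression tends to zero, and replacing $\lambda$ by $\lambda+1$ lowers it by $u(1-u)\big(u^{\lambda-1}-(1-u)^{\lambda-1}\big)\ge0$. Hence $m$ is nondecreasing in $\lambda$ and tends to $\log\eta>0$. Let $\lambda_1$ be the least $\lambda\ge\lambda_0$ with $m>0$. Then $m>0$ for all $\lambda\ge\lambda_1$.

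### 2.2 Drift of $Z_t$

The following theorem contains Theorem 1 of [7] and shows that $Z_t$ is a super-martingale.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\lambda\ge\lambda_0$. Then*
$$E(Z_{t+1}\mid\mathcal F_t)\le Z_t-\varepsilon\sigma_t. \tag{1}$$

*Proof.* By scaling and reflection, take $\sigma_t=1$ and $x_t=x\ge0$. Call $e$ *optimal* if it minimizes $|x-e|$ over all of $S$.

Suppose that an optimal $e$ is selected. We may take $e>0$: this is forced if $x>0$, and the sign does not affect $Z_{t+1}$ if $x=0$. Let $a$ be the next smaller element of $S$. Since $x$ is at least as close to $e$ as to $a$, we have $x>a$ and $|x-e|\le x-a$. Therefore
$$Z_{t+1}-Z_t\le -a+W(e-1)\le -c,$$
because $(a,e)$ is one of $(-\gamma,\gamma)$, $(\gamma,1)$, $(1,\eta)$.

Any factor raises $Z_t$ by at most $L$. With probability at least $1-\delta$ an optimal factor is drawn, and then an optimal factor is selected. So the expected change is at most $-c(1-\delta)+L\delta=-\varepsilon$. □

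### 2.3 Almost sure convergence

The next theorem contains Theorems 2 and 3 of [7].

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

1. *If $\lambda\ge\lambda_0$, then almost surely $\sum_t\sigma_t<\infty$, so $\sigma_t\to0$, and both $x_t$ and $Z_t$ converge.*
2. *If $\lambda\ge\lambda_1$, then $x_t\to0$ almost surely.*

*Proof.* Take expectations in (1) and sum over $t$. Since $Z_t\ge0$, we get $E\sum_t\sigma_t\le Z_0/\varepsilon$. Thus $\sum_t\sigma_t<\infty$ almost surely. As $|x_{t+1}-x_t|=\sigma_{t+1}$, the sequence $x_t$ has a limit $x_\infty$, and $Z_t\to|x_\infty|$.

For the second part, let $e_t^+$ be the largest factor drawn in iteration $t$. These variables are independent and identically distributed. From $P(e_t^+\le y)=P(e\le y)^\lambda$ we see that $|e_t^+|$ equals $\eta$ with probability $p$ and $\gamma$ with probability $q$. So $E\log|e_t^+|=m>0$, and the strong law of large numbers gives $\prod_{k<t}|e_k^+|\to\infty$ almost surely.

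If $x_\infty>0$, then from some iteration on all offspring are positive, so the largest factor is selected. Then $\sigma_{t+1}=|e_t^+|\sigma_t$ for all large $t$, and $\sigma_t\to\infty$. This contradicts the first part, so $P(x_\infty>0)=0$. The same argument with the smallest factor gives $P(x_\infty<0)=0$. □

The summation in the first part is a standard device (see Robbins and Siegmund [9]). We have not seen the manuscript [8], but the form of $m$ suggests that it uses the same random walk, and we claim no novelty for that step.

This completes the proof of Hart's theorem for the ES.

### 2.4 Two complements

The results of this subsection are not needed above.

**Other thresholds.** Hart's Theorem 3 could be read as allowing *any* $\lambda_0$ for which his Theorem 1 holds. This reading is also covered. Suppose only that $Z_t$ is a super-martingale. Being nonnegative, it converges almost surely.

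Fix $\alpha>0$. Let $A_t$ be the event that $\sigma_t>\alpha$ and all offspring step by $\sigma_t$ away from the origin (to the right if $x_t=0$). On $A_t$ we have $Z_{t+1}-Z_t>\alpha$, so only finitely many $A_t$ occur. Lévy's extension of the Borel–Cantelli lemma [13, §12.15] states that, for events $A_t\in\mathcal F_{t+1}$, almost surely finitely many occur if and only if $\sum_tP(A_t\mid\mathcal F_t)<\infty$. Here $P(A_t\mid\mathcal F_t)=(v_2/2)^\lambda\mathbf 1\{\sigma_t>\alpha\}$, and so $\sigma_t\to0$ almost surely.

It follows that $|x_t|$ converges. So does $x_t$, since its increments tend to zero. If $m>0$, the second part of the preceding proof applies unchanged.

**Rate of convergence.** Hart [7, Sect. 4] asks whether convergence rates can be obtained for algorithms of this kind. For Algorithm A, inequality (1) gives a geometric rate. We borrow two ideas: penalizing short step lengths in the potential [1], and using a small negative moment of the step length change on linear functions (see [6, 12]).

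**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $\lambda\ge\lambda_1$. Then there is a constant $r<1$ such that $|x_t|+\sigma_t=O(r^t)$ almost surely.*

*Proof.* Let $V_t=Z_t\sigma_t^{-\beta}$ with $0<\beta<1$. Again take $\sigma_t=1$ and $x_t=x\ge0$, so that $V_t=Z_t$. If $x<\eta$, then (1) gives
$$E(V_{t+1}\mid\mathcal F_t)\le\gamma^{-\beta}\Big(1-\frac{\varepsilon}{\eta+W}\Big)V_t .$$
If $x\ge\eta$, the largest factor is selected. Put $d=|e_t^+|$ and $\xi=Z_{t+1}-Z_t=-e_t^++W(d-1)$. The joint law of $d$ and $\xi$ does not depend on $x$, and
$$E(V_{t+1}\mid\mathcal F_t)=V_t\,E(d^{-\beta})+E(\xi d^{-\beta}).$$
At $\beta=0$ the last term is at most $-\varepsilon$, while $E(d^{-\beta})$ equals $1$ and has derivative $-m<0$.

So for small $\beta>0$ there is $\rho\in(0,1)$ with $E(V_{t+1}\mid\mathcal F_t)\le\rho V_t$ in both cases. For $\rho<r<1$, the sum $\sum_t r^{-t}V_t$ has finite mean, so $V_t=O(r^t)$ almost surely. Finally, $Z_t\ge W\sigma_t$ gives $Z_t^{1-\beta}\le W^{-\beta}V_t$. □

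## 3 Explicitly adaptive $(1+\lambda)$-EPSA

The theory of pattern search rests on Torczon's observation [11] that rational steps confine the iterates to a lattice. Audet and Dennis [3] organized this theory around refining subsequences, and Hart's proof follows their outline. Audet [2] showed that rationality cannot simply be dropped for pattern search. A recent method avoids it by changing the acceptance rule [4]. We also use Torczon's observation, but we apply it only to the accepted moves.

### 3.1 The algorithm

Fix a nonempty set $\mathcal D\subset\mathbf R^n$ of mutation steps, a number $\tau>1$ and an integer $M\ge1$. The objective $f:\mathbf R^n\to\mathbf R\cup\{\infty\}$ is arbitrary, and infeasible points have value $\infty$. The following is the algorithm of [7, Fig. 5], with its time indices aligned.

> **Algorithm B.** Start from $x_0$, $\Delta_0>0$ and $D_0=\mathcal D$. In iteration $t$, select $s^1,\dots,s^\lambda\in D_t$, with repetitions allowed. Let $y$ be a best point among the $x_t+\Delta_ts^k$. Apply the first rule that fits.
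>
> - *Move.* If $f(y)<f(x_t)$, set $x_{t+1}=y$, multiply the step length by one of $1,\tau,\dots,\tau^M$, and set $D_{t+1}=\mathcal D$.
> - *Contract.* If $\{s^1,\dots,s^\lambda\}=D_t$, keep the point, divide the step length by one of $\tau,\dots,\tau^M$, and set $D_{t+1}=\mathcal D$.
> - *Continue.* Keep the point and the step length, and set $D_{t+1}=D_t\setminus\{s^1,\dots,s^\lambda\}$.

**Assumption 3.** *The iterates $x_t$ lie in a compact set, $\mathcal D$ is a finite subset of $\mathbf Q^n$, and $\tau\in\mathbf Q$.*

### 3.2 Refining subsequences

**Definition 1.** *A convergent subsequence $\{x_k\}_{k\in K}$ is refining if $\Delta_k$ decreases strictly to zero along $K$, and $f(x_k)\le f(x_k+\Delta_ks)$ for all $k\in K$ and $s\in\mathcal D$.*

Theorem 4 of [7] asserts the following with probability one.

**Theorem 4.** *Every run of Algorithm B that satisfies Assumption 3 has a refining subsequence.*

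*Proof.* A contraction occurs only after every $s\in\mathcal D$ has failed at the current point and step length. It therefore suffices to find contractions with arbitrarily small $\Delta_t$. We can then choose a sequence of them along which $\Delta_t$ decreases strictly to zero and, by compactness, $x_t$ converges.

Suppose that there are no such contractions. The step length drops only at contractions, and by a factor of at most $\tau^M$, so $\inf_t\Delta_t>0$.

Each move displaces the iterate by $\Delta_0\tau^js$, with $j\in\mathbf Z$ and $0\ne s\in\mathcal D$. Here $j$ is bounded below because $\inf_t\Delta_t>0$, and above because the iterates are bounded. So only finitely many different displacements occur. They lie in $\Delta_0\mathbf Q^n$, and a common denominator $N$ puts every iterate in $x_0+(\Delta_0/N)\mathbf Z^n$. A bounded subset of this lattice is finite and each move strictly lowers $f$, so there are only finitely many moves.

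Once the moves have ceased, each iteration either contracts or removes an element of $D_t$. Contractions thus occur infinitely often and no expansion occurs. Hence $\Delta_t\to0$, a contradiction. □

The selection rule enters only in the last paragraph. Suppose that steps are instead drawn from all of $\mathcal D$, each with conditional probability at least a fixed $\pi>0$, and that a contraction occurs once $D_t$ is exhausted. A given step is missed in $k$ given consecutive iterations with probability at most $(1-\pi)^k$. So almost surely every step is drawn infinitely often, and the same proof gives the theorem with probability one.

Hart's stationarity results [7, Theorems 5–7] concern the limit of an arbitrary refining subsequence. They apply, under their own hypotheses, to the subsequence found here.

## 4 Discussion

For Algorithm A, the main simplification is to retain the term $\varepsilon\sigma_t$ in (1). One summation then replaces both the martingale convergence theorem and the separate theorem of [8] that $\sigma_t\to0$, which according to [7] needs an irrational weight $W$. Comparing an optimal offspring with its neighbour replaces the three lemmas and the case analysis, and it makes ties harmless. The only limit theorem used for Theorems 1 and 2 is the strong law of large numbers.

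For Algorithm B the gain is more modest, since the lattice argument remains. Compared with [3, 7], the proof needs no explicit mesh and no separate upper bound on the step length. Unlike the proof in [7], it is also deterministic.

We have not tried to minimize $\lambda_0$ or the rate $r$. The proof of Theorem 1 uses the order of the real line and the symmetry of $f$, so it does not address the multi-dimensional questions raised in [7].

## References

1. Akimoto Y, Auger A, Glasmachers T (2018) Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. In: Proc GECCO 2018. arXiv:1802.03209
2. Audet C (2004) Convergence results for generalized pattern search algorithms are tight. Optim Eng 5:101–122
3. Audet C, Dennis JE (2003) Analysis of generalized pattern searches. SIAM J Optim 13(3):889–903
4. Audet C, Denorme T, Diouane Y, Le Digabel S, Tribes C (2025) Adaptive direct search for blackbox optimization. arXiv:2507.23054
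5. Auger A (2005) Convergence results for the $(1,\lambda)$-SA-ES using the theory of $\varphi$-irreducible Markov chains. Theor Comput Sci 334:35–69
6. Gissler A (2026) Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263
7. Hart WE (2005) Rethinking the design of real-coded evolutionary algorithms: making discrete choices in continuous search domains. Soft Comput 9:225–235
8. Hart WE, DeLaurentis JM, Ferguson LA (2003) On the convergence of an implicitly self-adaptive evolutionary algorithm on one-dimensional unimodal problems. Cited in [7] as to appear in IEEE Trans Evol Comput
9. Robbins H, Siegmund D (1971) A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics. Academic Press, pp 233–257
10. Semenov MA, Terkel DA (2003) Analysis of convergence of an evolutionary algorithm with self-adaptation using a stochastic Lyapunov function. Evol Comput 11:363–379
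11. Torczon V (1997) On the convergence of pattern search algorithms. SIAM J Optim 7(1):1–25
12. Touré C, Auger A, Hansen N (2021) Global linear convergence of evolution strategies with recombination on scaling-invariant functions. arXiv:2107.08847
13. Williams D (1991) Probability with Martingales. Cambridge University Press
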